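# On the overall complexity of constant-penalty augmented Lagrangian schemes for convex problems with misspecified constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the inexact augmented Lagrangian scheme of Ahmadi, Aybat and Shanbhag on smooth convex problems with affine constraints whose parameter is learnt at a linear rate. We count the first-order oracle calls made until the averaged iterates become, and remain, $\epsilon$-optimal and $\epsilon$-feasible. Suppose the inner tolerances $\alpha_k$ are nonincreasing and $\sum_k\sqrt{\alpha_k}$ is bounded independently of $\epsilon$. Then, for every constant penalty, every deterministic inner solver needs $\Omega(\epsilon^{-7/4})$ calls on some quadratic program of sufficiently large dimension. A new inner solver attains this bound up to logarithms, for suitable tolerances. For $\alpha_k=(k+1)^{-p}$ with $p>1$ and a fixed penalty $\rho\ge1$, the exact exponent is $\min\{(3p+1)/4,(p+2)/2\}$.

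## I. Introduction

Consider the convex program
$$
\min_{x\in X}\ f(x;\theta^*)\quad\text{subject to}\quad h(x;\theta^*)\triangleq A(\theta^*)x+b(\theta^*)\le0, \tag{$\mathcal C(\theta^*)$}
$$
where $\theta^*$ is known only through estimates $\theta_k\to\theta^*$. Ahmadi, Aybat and Shanbhag [1] proposed an augmented Lagrangian (AL) scheme with a constant penalty $\rho$. Its $k$th subproblem uses $\theta_k$ and is solved to accuracy $\alpha_k$. They obtained rates for the outer iterations under linear convergence of $\theta_k$ and Rockafellar's condition [3],
$$
\sum_{k\ge0}\sqrt{\alpha_k}<\infty. \tag{1}
$$
They left open the total cost of the subproblems and the effect of learning on this cost. Two lines of work bear on these questions.

**Perfect information.** When $\theta^*$ is known, a constant penalty of order $1/\epsilon$ gives an $\epsilon$-solution in $O(\epsilon^{-1})$ gradient steps [2], [4], [5]. This order is optimal for first-order methods [6], and AL methods now attain it for KKT residuals too [7]. With a penalty independent of $\epsilon$, the available bounds include $O(\epsilon^{-2})$ for nonergodic guarantees [8] and $O(\epsilon^{-3/2})$ in [9].

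**Misspecified problems.** The extended version [2] of [1] gives $O(\epsilon^{-4})$ for a constant penalty and $O(\epsilon^{-1}\log\epsilon^{-1})$ for increasing penalties. Xu's analysis [5] yields an $O(1/k)$ outer rate, and it extends to the misspecified case (Lemma 1 below). If each subproblem is charged its worst-case cost $O(\alpha_k^{-1/2})$, the constant-penalty bound under (1) therefore improves to $\tilde O(\epsilon^{-2})$, where $\tilde O$ hides logarithmic factors.

These results do not decide whether the loss relative to $\epsilon^{-1}$ is real. Consecutive subproblems are very similar, so a solver that reuses its earlier work might remove the loss. We show that such a solver can remove exactly part of it. Define
$$
\chi(p)\triangleq\min\Big\{\frac{3p+1}{4},\ \frac{p+2}{2}\Big\},\qquad\text{so that}\quad\chi(2)=\frac74 .
$$
For the problem class and complexity measure of Section II, our contributions are the following.

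(i) If $\alpha_k=O(k^{-p})$ with $p>1$ and $\rho\ge1$, every deterministic implementation needs $\Omega(\epsilon^{-\chi(p)})$ oracle calls in the worst case over all dimensions. For $p=2$, which covers all nonincreasing sequences satisfying (1), this holds for every $\rho>0$. The penalty may depend on $\epsilon$, and only the first estimate $\theta_0$ needs to be wrong.

(ii) For fixed $\rho$ and $\alpha_k=(k+1)^{-p}$ with $p>1$, an explicit implementation needs $\tilde O(\epsilon^{-\chi(p)})$ calls. For suitable tolerances satisfying (1), it needs $\tilde O(\epsilon^{-7/4})$ calls.

The exponent $7/4$ also appears in an upper bound of Lan and Monteiro [10]. That bound concerns a different task, namely finding KKT points under perfect information with a tuned penalty.

Section II fixes the model, Section III proves both bounds, and Section IV concludes.

## II. Preliminaries

Norms are Euclidean or spectral, and $[\cdot]_+$ is the componentwise positive part. The augmented Lagrangian is
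$$
\mathcal L_\rho(x,\lambda;\theta)\triangleq f(x;\theta)+\frac1{2\rho}\Big(\|[\lambda+\rho h(x;\theta)]_+\|^2-\|\lambda\|^2\Big).
$$
Fix $\Gamma\ge10$ and $q\in(0,1)$. An *instance* is a problem of any dimension, together with a sequence $\{\theta_k\}\subset\Theta$, that satisfies the following.

**Assumption 1.**

(i) $X$ and $\Theta$ are convex and compact, and $\|x\|\le\Gamma$ on $X$. Each $f(\cdot;\theta)$ is convex with a $\Gamma$-Lipschitz gradient, whose norm is at most $\Gamma$ on $X$.

(ii) $\|A(\theta)\|,\|b(\theta)\|\le\Gamma$. For $x\in X$, the maps $f(x;\cdot)$ and $h(x;\cdot)$ are $\Gamma$-Lipschitz.

(iii) $\mathcal C(\theta^*)$ has a solution $x^*$, with value $f^*$, and a Lagrange multiplier $\lambda^*$ with $\|\lambda^*\|\le\Gamma$.

(iv) $\|\theta_k-\theta^*\|\le q^k\|\theta_0-\theta^*\|\le\Gamma q^k$.

The scheme of [1] is as follows.

> **Algorithm 1 (Misspecified inexact AL scheme).** Given $\rho>0$ and $\{\alpha_k\}$, set $\lambda_0=0$. For $k\ge0$:
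>
> 1. Find $x_k\in X$ with $\mathcal L_\rho(x_k,\lambda_k;\theta_k)\le\min_{x\in X}\mathcal L_\rho(x,\lambda_k;\theta_k)+\alpha_k$.
> 2. Set $\lambda_{k+1}=[\lambda_k+\rho h(x_k;\theta_k)]_+$ and $\bar x_k=\frac1{k+1}\sum_{i=0}^kx_i$.

At iteration $k$, an *oracle call* at any pair $(x,\lambda)$ returns $f(x;\theta_k)$, $\nabla_xf(x;\theta_k)$, $h(x;\theta_k)$ and $A(\theta_k)^\top\lambda$. An *implementation* is a deterministic procedure that knows $X$, uses this oracle, and generates a run of Algorithm 1 on every instance. Step 2 is charged one call. Memory and all other computation, including projection onto $X$, are free. The parameters $\rho$ and $\{\alpha_k\}$ are chosen before the first call.

A point $x\in X$ is an *$\epsilon$-solution* if $|f(x;\theta^*)-f^*|\le\epsilon$ and $\|[h(x;\theta^*)]_+\|\le\epsilon$. Let $k_\epsilon$ be the least index such that $\bar x_k$ is an $\epsilon$-solution for all $k\ge k_\epsilon$. The *overall complexity* $N_\epsilon$ is the number of calls used in iterations $0,\dots,k_\epsilon$.

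The index $k_\epsilon$ is what a rate statement controls. A first hitting time would not measure the scheme, since a loose $\alpha_0$ allows a solution found by another method to be returned as $x_0$.

The next lemma adapts the argument of [5, Theorem 4] to the presence of learning.

**Lemma 1 (Outer rate).** *If $\sum_k\alpha_k\le\Sigma$, then $\|\lambda_k\|=O(1)$ and $\bar x_{K-1}$ is an $O(1/K)$-solution. The constants depend only on $\Gamma,q,\rho,\Sigma$.*

*Proof.* We have $\|[\lambda_k+\rho h(x^*;\theta_k)]_+\|\le\|\lambda_k\|+\rho\Gamma^2q^k$. Comparing $x_k$ with $x^*$ in Step 1 therefore gives
$$
f(x_k;\theta^*)-f^*+\frac{\|\lambda_{k+1}\|^2-\|\lambda_k\|^2}{2\rho}\le\alpha_k+O(q^k)(1+\|\lambda_k\|).
$$
Step 2 gives $\rho h(x_k;\theta_k)\le\lambda_{k+1}-\lambda_k$. Let $\Lambda_K=\max_{k\le K}\|\lambda_k\|$. Summing both inequalities over $k<K$ and using convexity, we obtain
$$
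K\big(f(\bar x_{K-1};\theta^*)-f^*\big)+\frac{\|\lambda_K\|^2}{2\rho}\le O(1+\Lambda_K),\qquad K\|[h(\bar x_{K-1};\theta^*)]_+\|\le O(1+\Lambda_K).
$$
Assumption 1(iii) implies $f(x;\theta^*)-f^*\ge-\Gamma\|[h(x;\theta^*)]_+\|$ on $X$. Hence $\Lambda_K^2=O(1+\Lambda_K)$, so $\Lambda_K=O(1)$ and the claims follow. ∎

## III. Overall complexity analysis

We begin with the lower bound. In our example, one wrong estimate displaces a scalar multiplier, which then returns slowly. On its way back it selects many different right-hand sides of a linear system, and Step 1 forces the implementation to solve each of these systems approximately. We first show that the systems cannot share their cost.

Let $M$ be a multiple of $4$, let $T\ge16$, and set
$$
J\triangleq\{i\in\mathbb N:\ M/2<i\le3M/4\},\qquad\beta\triangleq1-1/T,\qquad\omega\triangleq\sqrt{1-\beta^2}.
$$
Let $P\in\mathbb R^{d\times M}$ consist of the first $M$ columns of the identity, and let $e_i$ be the coordinate vectors of $\mathbb R^M$. Call $S\in\mathbb R^{d\times d}$ *admissible* if $\|S\|\le1$ and $S^\top P=0$. For such $S$, define
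$$
R\triangleq(I-\beta S)^{-1},\qquad r(u,w)\triangleq(I-\beta S)w-\omega Pu .
$$
The vector $v=RPu$ satisfies $v=Pu+\beta Sv$ with $Pu\perp Sv$. Thus $\|v\|^2\le\|u\|^2+\beta^2\|v\|^2$, which gives
$$
\|RP\|\le1/\omega. \tag{2}
$$

The following lemma uses a resisting oracle in the manner of Nemirovski [11]. A lower bound with a similar product form is known for computing several eigenvectors [12].

**Lemma 2 (Cost of many right-hand sides).** *Let $d\ge2M+K+MT$. Consider a deterministic procedure that makes calls $(w,z)\mapsto(Sw,S^\top z)$ and outputs $w_0,\dots,w_{K-1}\in\mathbb R^d$. There is an admissible $S$ for which either the procedure makes at least $MT/16$ calls, or some $i\in J$ satisfies*
$$
\|r(u,w)\|\ge\frac1{4T}\quad\text{whenever } w\in\operatorname{span}\{w_0,\dots,w_{K-1}\}\text{ and }\|u-e_i\|\le\tfrac14. \tag{3}
$$

*Proof.* Set $F_0=P$. At the $l$th call $(w,z)$, choose a unit vector $\xi_l\in\mathbb R^M$ whose span contains $F_{l-1}^\top w$. Choose a unit vector $g_l\in\mathbb R^d$ orthogonal to the columns of $P$, to $g_1,\dots,g_{l-1}$, and to all vectors queried so far, including $w$ and $z$. Define
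$$
s_l=F_{l-1}\xi_l,\qquad F_l=F_{l-1}(I-\xi_l\xi_l^\top)+g_l\xi_l^\top,\qquad S_l=\sum_{l'\le l}g_{l'}s_{l'}^\top ,
$$
and answer $(S_lw,S_l^\top z)$.

By induction, $s_1,\dots,s_l$ and the columns of $F_l$ form an orthonormal basis of the span of $g_1,\dots,g_l$ and the columns of $P$. Hence $S_l$ is admissible and $S_lF_l=0$.

The choice of $\xi_l$ and $g_l$ gives $F_l^\top w=0$, and the recursion preserves this at later steps. Thus $s_{l'}^\top w=g_{l'}^\top z=0$ for $l'>l$. Every later matrix $S_{l'}$ is therefore consistent with the answer given.

If the procedure reaches $\lceil MT/16\rceil$ calls, take the current matrix as $S$. Otherwise it produces its outputs after $N<MT/16$ calls. In that case perform $M$ further steps with $\xi_{N+i}=e_i$, choosing each $g_{N+i}$ orthogonal to the outputs as well. The dimension suffices for all these choices. Let $S$ and $F$ be the final matrices. The columns of $F$ are $g_{N+1},\dots,g_{N+M}$, so $F^\top w_k=0$ for all $k$.

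We now compute $\Phi\triangleq F^\top RP$. For $v=RPu$, the identity $v=Pu+\beta Sv$ gives $F_0^\top v=u$ and $g_l^\top v=\beta\xi_l^\top F_{l-1}^\top v$. Consequently
$$
F_l^\top v=\big(I-\xi_l\xi_l^\top/T\big)F_{l-1}^\top v .
$$
So $\Phi$ is a product of $N+M$ contractions of this form. Multiplying a contraction by one such factor lowers its trace by at most $1/T$. Hence
$$
\sum_{i=1}^M(1-\Phi_{ii})\le\frac{N+M}{T}\le\frac M8 .
$$
The summands are nonnegative and $|J|=M/4$, so $\Phi_{ii}\ge1/2$ for some $i\in J$.

Since $SF=0$, the proof of (2) applied to $S^\top$ gives $\|F^\top R\|\le1/\omega$. For $w$ in the span of the outputs, $F^\top R\,r(u,w)=-\omega\Phi u$. Therefore
$$
\|r(u,w)\|\ge\omega^2\|\Phi u\|\ge\frac{\Phi_{ii}-\|u-e_i\|}{T},
$$
which proves (3). ∎

Next, we define the hard family. Let $0<\rho\le1$ and $\sum_k\alpha_k\le\Sigma$. Choose an integer $K$, a multiple $M\ge20$ of $4$, and a number $\alpha>0$ with $\alpha_k\le\alpha$ whenever $k+1\ge K/16$. Set $j=\lfloor K/(4M)\rfloor$ and suppose that
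$$
j\ge\max\{2\Sigma,1/\rho\},\qquad\Sigma e^{-M/8}\le\alpha\le\frac{\rho}{256KM^2}. \tag{4}
$$
Then $j\ge K/(8M)$, $j+1\le K/(2M)$, and $T\triangleq\frac1{24}\sqrt{\rho j/\alpha}\ge16$.

Take $d$ as in Lemma 2. The variable is $x=(u,w,\sigma)$, where $u$ lies in the unit simplex of $\mathbb R^M$, and $w$ and $\sigma$ lie in the unit balls of $\mathbb R^d$ and $\mathbb R^{2d}$. For admissible $S$, set
$$
f(x)=\phi^\top u+\tfrac12\|\sigma\|^2,\qquad
h(x;\theta)=\begin{pmatrix}\theta-\gamma^\top u\\[2pt] \big(r(u,w),-r(u,w)\big)-\sigma/\sqrt{\rho j}\end{pmatrix}, \tag{5}
$$
where
$$
\phi_i=\frac{\rho}{4K}\Big(\frac iM\Big)^2,\qquad\gamma_i=\frac1{2K}\Big(1+\frac iM\Big).
$$
Let $\Theta=[0,1]$, $\theta_0=1$, and $\theta_k=\theta^*=0$ for $k\ge1$.

By (2), the point $(e_1,\omega RPe_1,0)$ belongs to $X$. It is feasible at $\theta^*$ and minimizes $f$ over $X$. Thus $f^*=\phi_1$, and we may take $\lambda^*=0$. Also $\|A\|\le7$, while $\|x\|,\|\nabla f(x)\|\le2$ on $X$, so Assumption 1 holds. The minimizers of the ordinary Lagrangian do not depend on $\theta$, so the pseudo-Lipschitz assumption of [1] holds too.

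**Proposition 1 (Cost of $K$ outer iterations).** *Suppose (4) holds. Every run of Algorithm 1 on (5) satisfies*
$$
f(\bar x_{K-1})-f^*>\frac{\rho}{1000K}.
$$
*Every deterministic procedure that generates a run for each admissible $S$ needs, for some $S$, at least $\frac{M}{384}\sqrt{\rho j/\alpha}$ calls to produce $x_0,\dots,x_{K-1}$.*

*Proof.* Write $\lambda_k=(\nu_k,\mu_k)\in\mathbb R\times\mathbb R^{2d}$ and define
$$
\tau_k=\frac{\nu_k}{\rho}+\theta_k,\qquad y_k=\frac{\|\mu_k\|^2}{2\rho},\qquad\psi_k(u)=\phi^\top u+\frac\rho2[\tau_k-\gamma^\top u]_+^2 .
$$
Let $G_k=\psi_k(u_k)-\min\psi_k\ge0$, where the minimum is over the simplex.

**The scalar multiplier.** We have $\tau_0=1$ and $\tau_{k+1}=[\tau_k-\gamma^\top u_k]_+$. Whatever the implementation does, it follows that
$$
1-k/K\le\tau_k\le1-k/(2K)\qquad(k\le K).
$$
In particular, the positive part in $\psi_k$ can be dropped for $k<K$.

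For $i\in J$, let $k_i$ be the first index with $\tau_k\le(i+\frac14)/M$, and let $I_i=\{k_i,\dots,k_i+j-1\}$. This threshold is at most $7/8$, so $k_i\ge K/8$. Each step lowers $\tau_k$ by at most $1/K$, and $(j+1)/K\le1/(2M)$. Hence
$$
\Big|\tau_k-\gamma_i-\frac iM\Big|\le\frac1{4M}\qquad(k\in I_i). \tag{6}
$$
It follows that $\tau_k>1/2\ge\tau_K$ on $I_i$, so all these indices are below $K$.

Fix $k\in I_i$ and put $t=\tau_k-\gamma_i$. The $l$th coordinate of $\nabla\psi_k(e_i)$ is
$$
\phi_l-\rho t\gamma_l=\frac{\rho}{4K}\big((l/M-t)^2-t^2-2t\big).
$$
By (6), every coordinate $l\ne i$ exceeds the $i$th by at least $\rho/(8KM^2)$. Convexity gives
$$
G_k\ge\psi_k(u_k)-\psi_k(e_i)\ge\frac{\rho}{8KM^2}(1-u_{k,i})\qquad(k\in I_i). \tag{7}
$$

**The other multipliers.** In Step 1, compare $x_k$ with the point given by
$$
u\in\arg\min\psi_k,\qquad w=\omega RPu,\qquad\sigma=\frac{j}{j+1}\,\frac{\mu_k}{\sqrt{\rho j}} .
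$$
If $y_k\le\Sigma$, this point lies in $X$ by (2) and (4). It has $r(u,w)=0$, and it would update $\mu_k$ to $\frac j{j+1}\mu_k$. The comparison yields
$$
G_k+\tfrac12\|\sigma_k\|^2+y_{k+1}\le\frac j{j+1}\,y_k+\alpha_k. \tag{8}
$$
By induction $y_k\le\sum_{l<k}\alpha_l\le\Sigma$, so (8) holds for every $k$.

For $k\ge K/8$, unroll (8) and split the sum according to whether $l+1\ge K/16$:
$$
y_k\le\sum_{l<k}\Big(\frac j{j+1}\Big)^{k-1-l}\alpha_l\le(j+1)\alpha+\Sigma e^{-M/8}\le3j\alpha .
$$
Summing (8) over $I_i$ now gives
$$
\sum_{k\in I_i}\big(G_k+\tfrac12\|\sigma_k\|^2\big)+y_{k_i+j}\le4j\alpha. \tag{9}
$$

**Averages over $I_i$.** Let $(u^i,w^i,\sigma^i)$ be the average of $x_k$ over $I_i$. From (4), (7) and (9),
$$
1-u^i_i\le32KM^2\alpha/\rho\le\tfrac18,\qquad\text{and hence}\qquad\|u^i-e_i\|\le\tfrac14. \tag{10}
$$
Write $r^i=r(u^i,w^i)$. Summing Step 2 over $I_i$ and using $\mu_{k_i}\ge0$ gives, componentwise,
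$$
(r^i,-r^i)\le\frac{\sigma^i}{\sqrt{\rho j}}+\frac{\mu_{k_i+j}}{\rho j}.
$$
The positive part of the left side has norm $\|r^i\|$. By (9), $\|\sigma^i\|^2\le8\alpha$ and $\|\mu_{k_i+j}\|^2\le8\rho j\alpha$. Therefore
$$
\|r^i\|\le2\sqrt{\frac{8\alpha}{\rho j}}<\frac1{4T}\qquad\text{for every }i\in J .
$$
Together with (10), this excludes (3). Each oracle call for (5) can be simulated by one call of the kind in Lemma 2. So for some $S$ the procedure makes at least $MT/16$ calls, which is the stated bound.

**Suboptimality.** For $i\in J$ we have $\phi_i\ge\rho/(16K)$ and, by (10), $\sum_{k<K}u_{k,i}\ge7j/8$. Thus
$$
f(\bar x_{K-1})-f^*\ge\frac1K\cdot\frac M4\cdot\frac{7j}8\cdot\frac{\rho}{16K}-\frac{\rho}{4KM^2}\ge\Big(\frac7{4096}-\frac1{1600}\Big)\frac\rho K>\frac{\rho}{1000K}.\qquad∎
$$

**Theorem 1 (Lower bound on overall complexity).** *Fix $a>0$ and $p>1$, and suppose $\alpha_k\le a(k+1)^{-p}$. The following hold for every implementation. The constant $c>0$ and the thresholds on $K$ and $\epsilon$ depend only on $a$ and $p$.*

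*(i) Let $\rho\ge1$. For all large $K$, there is an instance on which the first $K$ iterations take at least $cK^{\chi(p)}$ calls. For all small $\epsilon$, there is an instance with $N_\epsilon\ge c\,\epsilon^{-\chi(p)}$.*

*(ii) Let $p=2$. For every $\rho>0$ and all small $\epsilon$, there is an instance with $N_\epsilon\ge c\,\epsilon^{-7/4}$.*

*Proof.* Take $\Sigma=a\sum_k(k+1)^{-p}$ and $\alpha=a(16/K)^p$. The symbol $\asymp$ denotes equality up to factors depending on $a$ and $p$.

**The case $\rho=1$.** Let $M$ be the largest multiple of $4$ not exceeding
$$
\min\big\{(256K\alpha)^{-1/2},\ K/(4\lceil2\Sigma\rceil)\big\}.
$$
Then $M\asymp K^{\min\{(p-1)/2,\,1\}}$, and (4) holds for large $K$. The bound of Proposition 1 is of order
$$
M\sqrt{j/\alpha}\asymp\sqrt{MK^{1+p}}\asymp K^{\chi(p)} .
$$
For $K=\lfloor1/(1000\epsilon)\rfloor$, the point $\bar x_{K-1}$ is not an $\epsilon$-solution. Hence $k_\epsilon\ge K$, and all these calls count toward $N_\epsilon$.

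**The case $\rho>1$.** Take the family built for penalty $1$ and replace $h$ by $h/\sqrt\rho$. Runs with penalty $\rho$ on the new family are exactly runs with penalty $1$ on the old one, with multipliers scaled by $\sqrt\rho$. Objective values are unchanged. Assumption 1 still holds because $\lambda^*=0$. This proves (i).

**The case $\rho<1$, $p=2$.** Put $K=\lfloor1/(9\rho\epsilon)\rfloor$ and $\kappa=1/(2\rho K)$, so that $9\epsilon/2\le\kappa\le1$ for small $\epsilon$. Consider the scalar problem
$$
\min_{\zeta\in[0,1]}\ -\kappa\zeta\quad\text{subject to}\quad\kappa\zeta\le0, \tag{11}
$$
which has Lagrange multiplier $1$.

Its multiplier iterates grow by at most $1/(2K)$ per step. For $k<K$, its augmented Lagrangian therefore has slope at most $-\kappa/2$ on $[0,1]$, and Step 1 forces $\zeta_k\ge1-2\alpha_k/\kappa$. When $k+1\ge K/2$ and $\epsilon$ is small, we have $\alpha_k\le4a/K^2\le\kappa/4$. Thus $\bar\zeta_{K-1}\ge1/4$, and the infeasibility is at least $\kappa/4>\epsilon$. Hence $k_\epsilon\ge K$.

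If $\rho<\epsilon$, problem (11) alone gives $N_\epsilon\ge K\ge\epsilon^{-2}/10$.

If $\epsilon\le\rho<1$, take the direct product of (11) and (5), with $M$ the largest multiple of $4$ not exceeding $\sqrt{\rho/(256K\alpha)}$. Then $M\asymp\epsilon^{-1/2}$, $\rho j\asymp\epsilon^{-1/2}$ and $\alpha\ge a\epsilon^4$, so (4) holds for small $\epsilon$. The product satisfies Assumption 1. Its subproblems separate, so each factor is solved to accuracy $\alpha_k$. The first factor gives $k_\epsilon\ge K$. Proposition 1 applied to the second gives a bound of order $\epsilon^{-3/4}K\ge\epsilon^{-7/4}/10$. ∎

**Remark.** For $\rho=1$, the same subproblems arise under perfect information if the scheme starts from $\nu_0=1$. The role of the wrong estimate is to make the displacement of the multiplier grow with $\rho$. This is why the choice $\rho\asymp1/\epsilon$, which gives $O(\epsilon^{-1})$ when $\theta^*$ is known, no longer helps.

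We now construct a matching implementation. It regularizes the subproblem and imitates an additional term $\eta\|x-x_{k-1}\|$, with the norm unsquared. Its cost then depends on how far $x_k$ moves, and that movement is bounded by the decrease of the dual steps. Quadratic proximal terms in AL methods go back to [3]. Combining an unsquared norm with strong convexity to control increments is familiar from rate-independent systems [13].

Let $\{\alpha_k\}$ be positive and nonincreasing with $\sum_k\alpha_k\le\Sigma$. From here through Theorem 2, the constants in $O(\cdot)$ depend only on $\Gamma,q,\rho,\Sigma$. For $E=1,2,4,\dots$, *epoch $E$* consists of the $E$ iterations with $E\le k+1<2E$. In this epoch set
$$
\eta=\frac{\alpha_{2E}}{3\Gamma^2}=O(1/E),\qquad\delta=\min\{\eta,E^{-3}\}.
$$
Fix any $x_{-1}\in X$. At iteration $k$ and for $t>0$, let
$$
\hat x(t)=\arg\min_{x\in X}\Big\{\mathcal L_\rho(x,\lambda_k;\theta_k)+\frac\eta2\|x\|^2+\frac\eta{2t}\|x-x_{k-1}\|^2\Big\}. \tag{12}
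$$
The number $H_k=\Gamma(1+\|\lambda_k\|+2\rho\Gamma^2)$ is a Lipschitz constant of $\mathcal L_\rho(\cdot,\lambda_k;\theta_k)$ on $X$.

> **Algorithm 2 (Inner solver for Step 1).** To *test* $t$, use the accelerated projected gradient method to compute $z(t)\in X$ with $\|z(t)-\hat x(t)\|\le\delta^2/H_k$. Accept $t$ if $\|z(t)-x_{k-1}\|\le t$, and reject it otherwise.
>
> 1. Test $t=\delta,2\delta,4\delta,\dots$ until a value is accepted.
> 2. If $\delta$ was rejected, bisect between the last two values, keeping a rejected lower endpoint and an accepted upper endpoint $t$, until they differ by at most $\delta$.
> 3. Return $x_k=z(t)$.

We use the standard guarantee for the accelerated method [14, Section 2.2]. Suppose $\Psi$ has an $L$-Lipschitz gradient, is $s$-strongly convex, and has minimizer $z^*$ over $X$. Then $i$ steps from $z_0\in X$ give an objective gap of at most
$$
\big(1-\sqrt{s/L}\big)^i\Big(\Psi(z_0)-\Psi(z^*)+\frac s2\|z_0-z^*\|^2\Big).
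$$

Within an epoch, write $U\preceq V$ for $U\le V+O(E^{-3})$. Define
$$
d_k=\|x_k-x_{k-1}\|,\qquad\ell(x,\lambda)=f(x;\theta^*)+\frac\eta2\|x\|^2+\lambda^\top h(x;\theta^*).
$$

**Lemma 3 (One inner solve).** *Algorithm 2 fulfils Step 1 of Algorithm 1 using $O\big((1+\sqrt{d_k/\eta})\log^2(2/\delta)\big)$ calls. Moreover, for all $x\in X$,*
$$
\ell(x_k,\lambda_{k+1})+\frac\eta2\|x-x_k\|^2\preceq\ell(x,\lambda_{k+1})+\eta\|x-x_k\|, \tag{13}
$$
$$
\ell(x_k,\lambda_{k+1})+\eta d_k\preceq\ell(x_{k-1},\lambda_{k+1}). \tag{14}
$$

*Proof.* Every $t\ge2\Gamma$ is accepted, so there are $O(\log(2/\delta))$ tests. Comparing the minimizers of (12) for two values of $t$ shows that $D(t)=\|\hat x(t)-x_{k-1}\|$ is nondecreasing. The final value $t\ge\delta$ therefore satisfies
$$
t-2\delta\le D(t)\le(1+\delta)t. \tag{15}
$$
The upper bound comes from the acceptance of $t$. The lower bound comes from the rejected endpoint, and it is trivial if $t=\delta$.

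Write $\hat x=\hat x(t)$. The optimality condition of (12), convexity and (15) give
$$
\mathcal L_\rho(\hat x,\lambda_k;\theta_k)-\min_{X}\mathcal L_\rho(\cdot,\lambda_k;\theta_k)\le2\Gamma(\Gamma+2)\eta .
$$
Passing from $\hat x$ to $x_k$ adds at most $\delta^2\le\eta$. The total is at most $3\Gamma^2\eta\le\alpha_k$. So the run is valid, and Lemma 1 shows that the multipliers are bounded.

Every tested value is at most $2t\le2(d_k+3\delta)$. Since $\delta\le\eta$, each tested problem has condition number $O(1+d_k/\eta)$. Each test thus takes $O\big((1+\sqrt{d_k/\eta})\log(2/\delta)\big)$ gradients, and a gradient takes two calls.

Finally, let $\hat\lambda=[\lambda_k+\rho h(\hat x;\theta_k)]_+$, so that
$$
\nabla_x\mathcal L_\rho(\hat x,\lambda_k;\theta_k)=\nabla_xf(\hat x;\theta_k)+A(\theta_k)^\top\hat\lambda .
$$
Use the optimality condition of (12) and strong convexity. Then replace $\theta_k$ by $\theta^*$ in the function values, at a cost of $O(q^k)=O(E^{-3})$. For all $x\in X$, this gives
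$$
\ell(\hat x,\hat\lambda)+\frac\eta2\|x-\hat x\|^2\preceq\ell(x,\hat\lambda)+\frac\eta t\langle\hat x-x_{k-1},x-\hat x\rangle .
$$
By (15), the last term is at most $\eta(1+\delta)\|x-\hat x\|$. For $x=x_{k-1}$ it equals
$$
-\eta D(t)^2/t\le-\eta(2D(t)-t)\le-\eta(D(t)-2\delta).
$$
Replacing $(\hat x,\hat\lambda)$ by $(x_k,\lambda_{k+1})$ changes each term by $O(\delta^2)$. This proves (13) and (14). ∎

**Theorem 2 (Upper bound on overall complexity).** *Fix $\rho>0$, and let $\{\alpha_k\}$ be positive, nonincreasing and summable. On every instance, Algorithm 2 carries out the first $K$ iterations of Algorithm 1 with*
$$
O\Big(\min\big\{K^{1/4}\alpha_{2K}^{-3/4},\ K\alpha_{2K}^{-1/2}\big\}\,\log^2(2+K/\alpha_{2K})\Big)
$$
*oracle calls.*

*Proof.* Fix an epoch and renumber its iterations $1,\dots,E$. Put
$$
h_k=h(x_k;\theta^*),\qquad v_k=\|\lambda_{k+1}-\lambda_k\|,\qquad Q_k=\ell(x_k,\lambda_{k+1}).
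$$
Step 2 is a projection onto the nonnegative orthant. Hence, for every $\lambda\ge0$ of norm $O(1)$,
$$
\rho\langle h_k,\lambda-\lambda_{k+1}\rangle\preceq\langle\lambda_{k+1}-\lambda_k,\lambda-\lambda_{k+1}\rangle. \tag{16}
$$

**Primal movement.** Let $2\le k\le E$. Add (13) at iteration $k-1$, with $x=x_k$, to (14) at iteration $k$. The terms $\eta d_k$ cancel, leaving
$$
\frac\eta2d_k^2\preceq\langle h_{k-1}-h_k,\lambda_{k+1}-\lambda_k\rangle .
$$
Apply (16) at iteration $k$ with $\lambda=\lambda_k$, and at iteration $k-1$ with $\lambda=\lambda_{k+1}$. The right side is then $\preceq(v_{k-1}v_k-v_k^2)/\rho$. Therefore
$$
\rho\eta d_k^2+v_k^2\preceq v_{k-1}^2. \tag{17}
$$

**Dual steps.** The same instances of (13) and (16) give
$$
Q_k-Q_{k-1}=\langle h_k,\lambda_{k+1}-\lambda_k\rangle+\ell(x_k,\lambda_k)-\ell(x_{k-1},\lambda_k)\succeq v_k^2/\rho-\eta d_k. \tag{18}
$$
Next, use (13) with $x=x^*$, and use $f^*\le\ell(x_k,\lambda^*)$ together with (16) at $\lambda=\lambda^*$. For $1\le k\le E$, we get
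$$
f^*-O(v_k)\preceq Q_k\preceq f^*+O(\eta). \tag{19}
$$

Let $V_n=v_n+1/E$, and let $n\le E/2$ be a power of two. Summing (17) yields
$$
\eta\sum_{k=n+1}^{2n}d_k^2=O(V_n^2),\qquad v_{2n}^2\le v_k^2+O(E^{-2})\quad(n<k\le2n). \tag{20}
$$
Now sum (18) over $n<k\le2n$. By (19), (20) and the Cauchy–Schwarz inequality,
$$
nV_{2n}^2=O\big(v_n+\eta+\sqrt{n\eta}\,V_n+1/E\big)=O(V_n),
$$
where the last step uses $\eta=O(1/E)$. Thus $(2nV_{2n})^2\le C\,nV_n$ for a constant $C$. Since $V_1=O(1)$, induction gives $nV_n\le\max\{V_1,C\}=O(1)$.

**Total cost.** By Hölder's inequality and (20),
$$
\sum_{k=n+1}^{2n}\sqrt{d_k}\le n^{3/4}\Big(\sum_{k=n+1}^{2n}d_k^2\Big)^{1/4}=O\big((n/\eta)^{1/4}\big).
$$
Sum over $n$, and also use $d_k\le2\Gamma$. This gives
$$
\sum_{k=1}^E\sqrt{d_k}=O\big(\min\{(E/\eta)^{1/4},E\}\big).
$$
By Lemma 3, the epoch costs
$$
O\Big(\big(E+\min\{E^{1/4}\eta^{-3/4},E\eta^{-1/2}\}\big)\log^2(2/\delta)\Big)
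$$
calls. The term $E$ is absorbed because $\eta=O(1/E)$. Summing over the epochs with $E\le K$ proves the theorem. ∎

**Corollary 1 (Exact exponents).** *Consider the worst-case value of $N_\epsilon$ under Assumption 1, as $\epsilon\to0$.*

*(i) Fix $a>0$. Its infimum over all $\rho>0$, all nonincreasing tolerances with $\sum_k\sqrt{\alpha_k}\le\sqrt a$, and all deterministic implementations is $\Omega(\epsilon^{-7/4})$ and $\tilde O(\epsilon^{-7/4})$.*

*(ii) Fix $\rho\ge1$ and $\alpha_k=(k+1)^{-p}$ with $p>1$. Its infimum over all deterministic implementations is $\Omega(\epsilon^{-\chi(p)})$ and $O(\epsilon^{-\chi(p)}\log^2\epsilon^{-1})$.*

*Proof.* In (i), monotonicity gives $\alpha_k\le a(k+1)^{-2}$. Both lower bounds therefore follow from Theorem 1. Lemma 1 gives $k_\epsilon=O(1/\epsilon)$, so both upper bounds follow from Theorem 2. For (i), take $\rho=1$ and let $\alpha_k$ be a sufficiently small multiple of $(k+1)^{-2}\log^{-3}(k+3)$. ∎

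**Remark.** Charging each subproblem its worst-case cost gives the exponent $(p+2)/2$. Corollary 1(ii) shows that reusing work improves this exponent exactly when $p<3$. It also shows that $\chi(p)\to1$ as $p\downarrow1$. So a fixed penalty can come arbitrarily close to the optimal exponent, even with learning, once (1) is relaxed to $\sum_k\alpha_k<\infty$.

## IV. Conclusion

We have determined, up to logarithms, the deterministic overall complexity of the constant-penalty scheme of [1] on smooth problems with affine constraints. With nonincreasing tolerances that satisfy (1) uniformly in $\epsilon$, a single wrong estimate raises the best exponent from $1$ to $7/4$. No choice of constant penalty or inner solver avoids this. The obstruction belongs to the scheme: increasing penalties remove it [2], and slower tolerances combined with Algorithm 2 make it arbitrarily small.

The lower bound does not cover randomized solvers, or oscillating tolerances that satisfy (1) without being $O(k^{-2})$. These cases and the exact logarithmic factors remain open.
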